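# Optimal convergence rates for vertex approximation of the viability kernel in linear sampled-data systems with polytopic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viability kernel of a linear sampled-data (SD) system can be under-approximated by the convex hull of $N$ points found along random rays. Kaynama, Gillula and Tomlin gave the rate $N^{-2/(n-1)}$ for the volume error of this method in state dimension $n$, and argued that it cannot be improved. We determine the worst-case rates as $N\to\infty$ when the horizon is finite and the constraints are polytopes. They depend on the number $q$ of scalar input values chosen over the horizon. The best $N$ vertices leave a volume error of order $N^{-2/\min\{n-1,\,q+1\}}$ and a Hausdorff error of order $N^{-2/\min\{n-1,\,\lfloor (n+q)/2\rfloor\}}$. The upper bounds hold, with system-dependent constants, whenever the kernel has nonempty interior. For all dimensions and horizons we construct systems that attain them. Random rays with exact boundary points achieve the optimal volume rate if $q\ge3$ or $n\le q+2$. We also find their worst-case exponent in the remaining cases. It is strictly suboptimal when $q=1$ and $n\ge5$.

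## 1 Introduction

A digital controller updates its input at discrete instants, while the plant must respect its constraints at all times. The states from which this is possible form the SD viability kernel. For linear dynamics and convex constraints the kernel is convex, so the convex hull of any finite set of viable states is again viable. Each of these states costs a trajectory optimization, and it matters how many are needed.

Kaynama, Gillula and Tomlin [1] find such states along random rays. Their Proposition 1 states that the volume error decays as $N^{-2/(n-1)}$, above a floor caused by eroding the constraints. They conclude that no other way of sampling the boundary converges faster.

That conclusion rests on a theorem about bodies with positively curved boundary. Under polytopic constraints, however, the set obtained by checking only the sampling instants is a polytope. Any curvature of the true kernel must be created between those instants. We find how much curvature can be created, and what it costs in vertices.

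### 1.1 Related Work

Other methods for SD kernels and inter-sample constraints appear in [2], [3]. Lower bounds for the different problem of sampling-based reachability are studied in [4].

Every convex body can be approximated at the rate $N^{-2/(n-1)}$ [5]. Random boundary points have this rate under curvature assumptions [6] or a rolling-ball assumption [7], and have the rate $N^{-n/(n-1)}$ on a simple polytope [8]. An SD kernel need not satisfy any of these assumptions. The closest result we know between the two extremes is due to Besau, Gusakova and Thäle [9]. They show that for random interior points of a product of balls, the largest factor determines the exponent.

We borrow several standard ideas: subdivision of a curve by length and slope (see [10]), the critical regions of a parametric linear program [11], sparse-grid allocation across scales [12], and the use of Macbeath regions for random polytopes [13].

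### 1.2 Summary of Contributions

Let $q$ be the number of inputs times the number of sampling intervals. For polytopic constraints we prove the following rates. Each is an upper bound for every system whose kernel has nonempty interior, and a lower bound for some system with the given dimensions and horizon.

| Vertices | Error | $n\le q+2$ | $n>q+2$ |
|---|---|---|---|
| best possible | volume | $N^{-2/(n-1)}$ | $N^{-2/(q+1)}$ |
| best possible | Hausdorff | $N^{-2/(n-1)}$ | $N^{-2/\lfloor(n+q)/2\rfloor}$ |
| random rays, $q\ge3$ | volume | $N^{-2/(n-1)}$ | $N^{-2/(q+1)}$ |
| random rays, $q=2$ | volume | $N^{-2/(n-1)}$ | $N^{-2/3+o(1)}$ |
| random rays, $q=1$ | volume | $N^{-2/(n-1)}$ | $N^{-2p/(3p-1)+o(1)}$ |

Here $p=\lfloor(n-q)/2\rfloor$, and rays are assumed to return exact boundary points.

The exponent of [1] is therefore worst-case optimal exactly when $n\le q+2$. Beyond this threshold the ray method itself beats it on every system, and the optimal volume exponent no longer depends on $n$. The constants do depend on the system and its dimension.

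Section 2 fixes the setting, and Section 3 develops the geometric tools. Sections 4 and 5 prove the upper and lower bounds. Section 6 gives examples, and Section 7 concludes.

## 2 Problem Formulation

Consider
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\qquad n\ge2,\ m\ge1,$$
on $\mathbb T=[0,N_\delta\delta]$, with $u(t)=u_j$ on $[j\delta,(j+1)\delta)$. The state constraint $\mathcal K$ and the input constraint $\mathcal U$ are compact convex polytopes. Put $q=mN_\delta$. A vector $z=(x_0,u_0,\dots,u_{N_\delta-1})\in\mathbb R^{n+q}$ determines a trajectory $x_z$, and we write $\pi z=x_0$.

**Definition 1.** The SD viability kernel is $\mathcal C=\pi\mathcal Z$, where
$$\mathcal Z=\{z: u_j\in\mathcal U\text{ for all }j,\ \ x_z(t)\in\mathcal K\text{ for all }t\in\mathbb T\}.$$

We assume that $\mathcal C$ has nonempty interior. Let $e_{\rm vol}(N)$ and $e_{\rm H}(N)$ be the infima of $\operatorname{vol}(\mathcal C\setminus\mathcal V)$ and of the Hausdorff distance between $\mathcal C$ and $\mathcal V$, over polytopes $\mathcal V\subseteq\mathcal C$ with at most $N$ vertices.

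For the ray method, fix $v_0\in\operatorname{int}\mathcal C$. Draw $N$ independent directions from a density on the sphere that is bounded above and below by positive constants. Let $v_i$ be the point where the $i$th ray from $v_0$ leaves $\mathcal C$, and set
$$\mathcal V_N=\operatorname{conv}\{v_0,\dots,v_N\},\qquad e_{\rm ray}(N)=\mathbb E\operatorname{vol}(\mathcal C\setminus\mathcal V_N).$$
This is Algorithm 1 of [1] without erosion, discretization or bisection error. Those errors only shrink $\mathcal V_N$, so our lower bounds also hold in their presence.

### 2.1 Preliminaries and Notation

We write $\mathcal B$ for the Euclidean unit ball and $|\cdot|$ for volume in the appropriate dimension. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the system, $v_0$, the density and any fixed exponent. They never depend on $N$ or on the scale $h$. The letter $\gamma$ denotes a small positive constant. Sums over $h$ run through $1/2,1/4,1/8,\dots$. A *tiling* is a finite cover by polytopes of the same dimension with disjoint relative interiors.

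For a convex set $D$, let $\mu_D(x)=|D\cap(2x-D)|$ be the volume of the Macbeath region at $x$. We use five classical facts.

- **(F1)** Every convex body in $\mathbb R^d$ has an affine image between $\mathcal B$ and $d\mathcal B$ [14].
- **(F2)** A convex body in $\mathbb R^n$ contains a polytope with at most $N$ vertices and Hausdorff error $O(N^{-2/(n-1)})$ [5].
- **(F3)** A $d$-polytope with $M$ facets has $O(M^{\lfloor d/2\rfloor})$ vertices [15].
- **(F4)** The hull of $j\ge1$ independent uniform points in a centrally symmetric convex body in $\mathbb R^d$ misses the center with probability $2^{1-j}\sum_{i<d}\binom{j-1}{i}=O((3/4)^j)$ [16].
- **(F5)** Take $J$ consecutive B-splines of positive degree with simple knots. Take nodes $s_1\le\dots\le s_J$ that are not knots and occur at most twice each, where a repeated node prescribes the value and the first derivative. Interpolation is uniquely solvable if each $s_j$ is interior to the support of the $j$th B-spline. This is the Hermite form of the Schoenberg–Whitney theorem [17].

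## 3 Methodology

The set $\mathcal Z$ is cut out by finitely many one-parameter families of inequalities. Such a set has polytopic approximations with few facets, and their faces are sets of the same kind. This permits an induction on dimension in which the exponent does not deteriorate. The input enters only once, through the projection $\pi$.

### 3.1 Thinning the Inter-Sample Constraints

Let $\mathcal E$ be the span of $1$ and the entries of $e^{As}$ and $\int_0^se^{A\lambda}d\lambda$, as functions of $s$. Let $\nu$ be $N_\delta$ times the number of inequalities defining $\mathcal K$ and $\mathcal U$. Denote by $\mathcal F$ the class of compact convex sets that, in coordinates on their affine hull, have the form
$$\{x: a_j(s)^\top x\le\beta_j(s)\text{ for all }s\in S_j,\ j=1,\dots,\nu\}.$$
Here $\beta_j$ and the entries of $a_j$ belong to $\mathcal E$, and the sets $S_j\subseteq[0,\delta]$ are arbitrary.

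The class contains $\mathcal Z$. It is closed under affine isomorphisms and under intersection with affine subspaces. In particular, it contains all faces of its polytopes.

**Lemma 1.** *Let $D\in\mathcal F$ satisfy $\mathcal B\subseteq D\subseteq R\mathcal B\subset\mathbb R^d$, and let $0<h<1$. There is a polytope $P\in\mathcal F$ with $O(h^{-1/2})$ facets and $(1-h)D\subseteq P\subseteq D$. The constant depends only on $d,R,\nu,\mathcal E$.*

*Proof.* Each defining inequality has $\|a\|\le\beta$. Discard those with $\beta=0$ and put $w=a/\beta$. The gauge of $D$ is $g(x)=\sup_w w^\top x$. Fix $\eta>0$, and mark finitely many parameters whose vectors $w$ form an $\eta$-net of all these vectors.

Consider one family $(a,\beta)$. Let $a^i$ be the entries of $a$, and put $f_i=(a^i)'\beta-a^i\beta'$. The functions
$$\beta,\qquad \beta\pm a^i,\qquad f_i,\qquad f_i\pm f_l,\qquad f_i'f_l-f_if_l'$$
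lie in a finite-dimensional space of entire functions determined by $\mathcal E$. Nonzero members of this space have boundedly many zeros in $[0,\delta]$, by compactness of its unit sphere and Hurwitz's theorem. Hence $[0,\delta]$ splits into boundedly many points and intervals on which all the listed functions have constant sign.

On an interval containing a marked parameter we have $\beta>0$ and $w\in[-1,1]^d$. Either $w$ is constant there, or some index $l$ satisfies $|f_i|\le|f_l|\ne0$ for all $i$. In the second case $w_l$ and the slopes $dw_i/dw_l=f_i/f_l$ are monotone, with values in $[-1,1]$. Cut the interval into $O(\eta^{-1/2})$ pieces on which each of them varies by at most $\sqrt\eta$.

Keep the first and last marked parameter of each piece, and all marked cut points. By the mean value theorem, each marked vector is within $\sqrt d\,\eta$ of a segment between kept vectors. Therefore
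$$\max_{w\text{ kept}}w^\top x\ \ge\ g(x)-(1+\sqrt d)\eta\|x\|\ \ge\ \bigl(1-(1+\sqrt d)R\eta\bigr)g(x).$$
Take $\eta=h/((1+\sqrt d)R)$ and $P=\{x:w^\top x\le1-h\text{ for all kept }w\}$. ∎

### 3.2 Eliminating the Input

For the upper bounds we translate and scale $\mathcal C$ so that $v_0=0$ and $\mathcal B\subseteq\mathcal C$.

**Lemma 2.** *For $0<h\le1/2$, a polytope $Q$ with $(1-h)\mathcal C\subseteq Q\subseteq\mathcal C$ can be chosen to have either of the following properties:*

*(a) $\partial Q$ is tiled by $O(h^{-(q+1)/2})$ polytopes from $\mathcal F$;*

*(b) $\partial Q$ is tiled by $O(h^{-\lfloor(n+q)/2\rfloor/2})$ simplices.*

*Proof.* Take as origin a relative interior point of $\mathcal Z$ that projects to $v_0$. Lemma 1 gives a polytope $P$ with $M\lesssim h^{-1/2}$ facets between $(1-h)\mathcal Z$ and $\mathcal Z$. Put $Q=\pi P$.

Select the lexicographically smallest point in each fiber of $\pi:P\to Q$. If a relative interior point $z$ of a face is selected, then so is every point $z'$ of that face. Indeed, $z$ is a convex combination in which $z'$ has positive weight, so an improvement of $z'$ would improve $z$.

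The selected points thus form a union of faces that projects bijectively onto $Q$. The images of its $(n-1)$-faces over $\partial Q$ tile $\partial Q$ and belong to $\mathcal F$. Each such face has codimension at most $q+1$ in $P$, so it is an intersection of at most $q+1$ facets. This proves (a).

For (b), start with $h/2$ and move the facets slightly inward to make $P$ simple. By (F3), $P$ has $O(M^{\lfloor(n+q)/2\rfloor})$ vertices. Each vertex lies in boundedly many faces, so the barycentric subdivision has the same order of simplices. Use it to refine the tiling. ∎

### 3.3 Passing From Faces to Bodies

Suppose $\mathcal B\subseteq D\subseteq R\mathcal B\subset\mathbb R^d$. The shells $\Sigma_h=(1-h)D\setminus(1-2h)D$ cover $D$ up to a null set. Let $Q$ be any polytope with $(1-h)D\subseteq Q\subseteq D$.

Every point of $\Sigma_h$ has the form $\lambda y$ with $y\in\partial Q$ and $1-2h<\lambda\le1$. The volume element in these coordinates is at most $R\,d\lambda\,dy$. For every convex $\mathcal V\ni0$, it follows that
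$$|\Sigma_h\setminus\mathcal V|\le2Rh\,|\partial Q\setminus\mathcal V|.\tag{1}$$
Also $|\partial Q|\le|\partial(R\mathcal B)|$. Hence, for a tiling of $\partial Q$ by $T$ tiles $F$, Hölder's inequality gives
$$\sum_F|F|^{1-\alpha}\lesssim T^\alpha\qquad(0\le\alpha<1).\tag{2}$$

**Lemma 3.** *The following hold uniformly over all $D\in\mathcal F$ of a given dimension $d\ge1$.*

*(a) For every real $N>0$, some set of at most $N$ points of $D$ has a hull $\mathcal V$, possibly empty, with $|D\setminus\mathcal V|\lesssim N^{-3/2}|D|$.*

*(b) For $0\le\alpha<2/3$, we have $\int_D\mu_D^{-\alpha}\lesssim|D|^{1-\alpha}$.*

*For simplices, (b) holds for all $0\le\alpha<1$.*

*Proof.* All claims are clear for $d=1$. We induct on $d$. By affine invariance and (F1), assume $\mathcal B\subseteq D\subseteq d\mathcal B$.

(a) For $N<2$ use the empty set. Otherwise take the polytope of Lemma 1 at each scale $h$, and apply the induction hypothesis to each of its facets with budget $\gamma Nh^{3/5}$. Add the origin. The number of points is at most $1+O(\gamma N\sum_hh^{1/10})$, which is at most $N$ for small $\gamma$. By (1), the missed volume is
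$$\lesssim\sum_hh\,(Nh^{3/5})^{-3/2}\lesssim N^{-3/2}.$$

(b) On $D/2$ we have $\mu_D\ge|\mathcal B/2|$. For $h\le1/4$, take $P$ from Lemma 1 at scale $h/2$. A point $x\in\Sigma_h$ equals $\lambda y$, with $y$ in a facet $F$ of $P$ and $1-2h<\lambda\le1-h/2$. The set
$$\{(\lambda+s)y+w/4:\ |s|\le h/2,\ \ y\pm w\in F\}$$
is symmetric about $x$. It lies in $\operatorname{conv}(\{0\}\cup F)$ because $3/8\le\lambda+s\le1$. The hyperplane of $F$ has distance at least $1/2$ from the origin, so $\mu_D(x)\gtrsim h\,\mu_F(y)$. By induction and (2),
$$\int_{\Sigma_h}\mu_D^{-\alpha}\lesssim h^{1-\alpha}\sum_F|F|^{1-\alpha}\lesssim h^{1-3\alpha/2}.$$
This is summable for $\alpha<2/3$. For a simplex take $P=D$, which gives $h^{1-\alpha}$ instead. ∎

## 4 Rates of Convergence

### 4.1 Best Placement of Vertices

**Theorem 1.** *For every system of Section 2,*
$$e_{\rm vol}(N)\lesssim N^{-2/\min\{n-1,\,q+1\}},\qquad e_{\rm H}(N)\lesssim N^{-2/\min\{n-1,\,\lfloor(n+q)/2\rfloor\}}.$$

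*Proof.* The bounds with $n-1$ follow from (F2). The other Hausdorff bound follows from Lemma 2(b), since every vertex of $Q$ is a vertex of a tile.

For the other volume bound, fix $\varepsilon\in(0,1/2)$. At each scale $h\ge\varepsilon$, apply Lemma 3(a) with budget $(h/\varepsilon)^{5/6}$ to every tile of Lemma 2(a). Add the origin. Since $(q+1)/2>5/6$, the number of points is
$$\lesssim\sum_{h\ge\varepsilon}h^{-(q+1)/2}(h/\varepsilon)^{5/6}\lesssim\varepsilon^{-(q+1)/2}.$$
By (1), the missed volume is $\lesssim\sum_{h\ge\varepsilon}h(\varepsilon/h)^{5/4}+\sum_{h<\varepsilon}h\lesssim\varepsilon$. ∎

### 4.2 Random Rays

We first record that the rate of [1], as an upper bound, needs no smoothness. The routine proof is in the Appendix.

**Proposition 1.** *For any convex body $\mathcal C\subset\mathbb R^n$, we have $e_{\rm ray}(N)\lesssim N^{-2/(n-1)}$.*

On an SD kernel the method can do better, although it does not know the tilings.

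**Theorem 2.** *Consider a system of Section 2 with $n>q+2$, and let $p=\lfloor(n-q)/2\rfloor$.*

*(a) If $q\ge3$, then $e_{\rm ray}(N)\lesssim N^{-2/(q+1)}$.*

*(b) If $q\in\{1,2\}$, then $e_{\rm ray}(N)\lesssim N^{-\rho}$ for every $\rho<2p/(3p+q-2)$.*

*Proof.* Let $Q$ be as in Lemma 2. Each ray crosses $\partial Q$ at a point of $\mathcal V_N$, and this point has density at least $\gamma$ with respect to surface measure.

Fix $y$ in the relative interior of a tile $F$. The law of the crossing point is a mixture in which the uniform law on $F\cap(2y-F)$ has weight $\gamma\mu_F(y)$. Apply (F4) to the binomial number of points drawn from this component. We obtain
$$\Pr[y\notin\mathcal V_N]\lesssim\bigl(1-\gamma\mu_F(y)/4\bigr)^N\lesssim\bigl(N\mu_F(y)\bigr)^{-\alpha}.$$
Let $E_h=\mathbb E|\Sigma_h\setminus\mathcal V_N|$. Integrating over the tiles and using Lemma 3(b), (1) and (2) gives
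$$E_h\lesssim h\bigl(Nh^{(q+1)/2}\bigr)^{-\alpha}\qquad(0\le\alpha<2/3),\tag{3}$$
$$E_h\lesssim h\bigl(Nh^{(q+p)/2}\bigr)^{-\alpha}\qquad(0\le\alpha<1).\tag{4}$$
These come from tilings (a) and (b) respectively, as $q+p=\lfloor(n+q)/2\rfloor$.

Let $q\ge3$ and $h_0=N^{-2/(q+1)}$. Use (3) with $\alpha=0$ for $h<h_0$, and with $\alpha=3/5$ for $h\ge h_0$. Since $3(q+1)/10>1$, both sums are geometric and are $O(h_0)$.

If $q=2$, summing (3) gives $O(N^{-\alpha})$ for every $\alpha<2/3$.

If $q=1$, fix $0<\vartheta<1$. Take (3) with $\alpha=2\vartheta/3$ and (4) with $\alpha=\vartheta$. Their geometric mean, with weights $(3p-3)/(3p-1)$ and $2/(3p-1)$, is
$$E_h\lesssim h^{1-\vartheta}N^{-2p\vartheta/(3p-1)}.$$
Summing over $h$ completes the proof. ∎

## 5 Bounding the Error From Below: Grazing Trajectories

A trajectory that touches a facet of $\mathcal K$ between two sampling instants can slide its contact time at a quadratic cost in slack. Each such contact contributes one curved direction to $\mathcal Z$. We arrange several contacts that no change of input can relieve simultaneously, so that their curvature survives the projection. In this section $q=0$ is also allowed.

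### 5.1 Disjoint Caps

Write $\mathcal K=\mathcal K_0\cap\{x:c_i^\top x\le1,\ i=1,\dots,k\}$, with $\mathcal K_0$ a polytope. Define the slacks
$$\sigma_i(t,z)=1-c_i^\top x_z(t)=1-a_i(t)^\top z,$$
and let $b_i(t)\in\mathbb R^q$ be the input part of $a_i(t)$. Dots denote derivatives in $t$.

**Definition 2.** A point $z^*\in\mathcal Z$ is *grazing of type $(k,r)$*, where $1\le r\le k$, if there are times $t_1,\dots,t_k\in\mathbb T\setminus\delta\mathbb Z$ such that:

- **(G1)** Its inputs lie in $\operatorname{int}\mathcal U$, its trajectory lies in $\operatorname{int}\mathcal K_0$, and $\sigma_i(\cdot,z^*)$ vanishes exactly at $t_i$.
- **(G2)** $c_i^\top A(Ax+Bu)<0$ whenever $x\in\mathcal K$, $c_i^\top x=1$ and $u\in\mathcal U$.
- **(G3)** Every vector of $\mathbb R^q$ is a nonnegative combination of the $b_i(t_i)$.
- **(G4)** The vectors $a_1(t_1),\dots,a_k(t_k),\dot a_1(t_1),\dots,\dot a_r(t_r)$ are linearly independent, and either $r=k$ or $k+r=n+q$.

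We call the first $r$ contacts *movable*.

**Lemma 4.** *Suppose there is a grazing point of type $(k,r)$. Then there are a cube $\Theta\subset\mathbb R^r$ and affine functions $L_\theta$ on $\mathbb R^n$, for $\theta\in\Theta$, with uniformly bounded gradients and $\min_{\mathcal C}L_\theta=0$. For small $h$, the caps $\mathcal C_\theta(h)=\mathcal C\cap\{L_\theta\le h\}$ satisfy:*

*(a) if $\mathcal C_\theta(h)$ meets $\mathcal C_{\theta'}(h)$, then $\|\theta-\theta'\|\lesssim\sqrt h$;*

*(b) $|\mathcal C_\theta(h)|\asymp h^{k-q+r/2}$, uniformly in $\theta$.*

*Proof.* By (G2) and compactness there is $\kappa>0$ such that, for $z\in\mathcal Z$ and $t\notin\delta\mathbb Z$, the inequality $\sigma_i\le\kappa$ implies $\ddot\sigma_i\ge\kappa$. Choose closed intervals $I_i$ centered at $t_i$ and free of sampling instants. Make them so short that $\sigma_i(\cdot,z)$ varies on $I_i$ by at most $\kappa/2$ for every $z\in\mathcal Z$. Strong convexity and nonnegativity then give
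$$\operatorname{diam}\{t\in I_i:\sigma_i(t,z)\le h\}\le\sqrt{8h/\kappa}\qquad(z\in\mathcal Z,\ h\le\kappa/2).\tag{5}$$

For $z$ in a small neighborhood $W$ of $z^*$, we have $\ddot\sigma_i\ge\kappa/2$ on $I_i$. There $\sigma_i(\cdot,z)$ has a unique interior minimizer $T_i(z)$, with value $\Phi_i(z)$. By (G1), a point of $W$ lies in $\mathcal Z$ exactly when all $\Phi_i\ge0$.

The functions $\Phi_i$ and $T_i$ are smooth. At $z^*$ their gradients are $-a_i(t_i)$ and $\dot a_i(t_i)/\ddot\sigma_i$. By (G4), the map $(\Phi_1,\dots,\Phi_k,T_1,\dots,T_r)$ is a submersion there. So for $\theta$ in a small cube $\Theta$ about $(t_1,\dots,t_r)$, there is $z_\theta$ near $z^*$ with all $\Phi_i=0$ and with $T_i=\theta_i$ for $i\le r$. Set $\theta_i=T_i(z_\theta)$ also for $i>r$. Shrink $\Theta$ so that each $\theta_i$ stays in the middle half of $I_i$.

By (G3), the $b_i(t_i)$ have rank $q$ and a linear dependence with strictly positive coefficients. Both properties persist under small perturbations. After shrinking $\Theta$, we thus have uniformly bounded $\lambda_i(\theta)\ge1$ with $\sum_i\lambda_i(\theta)b_i(\theta_i)=0$. The function
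$$L_\theta(\pi z)=\sum_i\lambda_i(\theta)\,\sigma_i(\theta_i,z)$$
does not depend on the input. It is nonnegative on $\mathcal C$ and vanishes at $\pi z_\theta$. Part (a) follows by lifting a common point of the two caps to $\mathcal Z$ and applying (5).

For (b), use affine coordinates centered at $z_\theta$. They are $\sigma_i(\theta_i,z)$ for $i\le k$, then $\dot\sigma_i(\theta_i,z)$ for $i\le r$, and finally $n+q-k-r$ fixed linear functions of $z-z_\theta$. By (G4) these can be chosen uniformly nonsingular. Let $\Lambda$ bound $\sum_i\lambda_i$, and consider the box
$$\frac h{2\Lambda}\le\sigma_i\le\frac h\Lambda,\qquad|\dot\sigma_i|\le\gamma\sqrt h\quad(i\le r),\qquad|\text{other coordinates}|\le\gamma.$$
On this box, $|\dot\sigma_i|\lesssim\gamma\sqrt h+h$ for all $i\le k$. This is immediate if $r=k$, and otherwise holds because there are no other coordinates. For small $\gamma$ and $h$, the box lies in $W$ and $\Phi_i\ge\sigma_i-\dot\sigma_i^2/\kappa\ge0$ on it. It therefore projects into the cap. Its volume is $\asymp h^{k+r/2}$. Its fibers under $\pi$ have volume $O(h^q)$, because the $b_i$ have rank $q$. This proves the lower bound.

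Conversely, every $z\in\mathcal Z$ over the cap has $0\le\sigma_i(\theta_i,z)\le h$. It also has $|\dot\sigma_i(\theta_i,z)|\lesssim\sqrt h$, since $\sigma_i$ is nonnegative on $I_i$ with bounded second derivative. Its other coordinates are bounded. All points obtained from such $z$ by changing the input by at most $h$ therefore lie in one box of volume $O(h^{k+r/2})$. Fubini's theorem gives $h^q|\mathcal C_\theta(h)|\lesssim h^{k+r/2}$. ∎

### 5.2 Constructing the Contacts

Condition (G3) requires $k\ge q+1$, and (G4) requires $k+r\le n+q$. We now reach these limits with one harmonic oscillator and several integrator chains.

**Lemma 5.** *Let $1\le m\le n-2$, or let $(n,m)=(2,0)$. For any $\delta$ and $N_\delta$, there is a system with polytopic constraints and a grazing point*

*(i) of type $(q+1,n-1)$, if $q\ge n-2$;*

*(ii) of type $(k,k)$, for any given $k$ with $q+1\le k\le(n+q)/2$.*

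*Proof.* Rescale time so that $\delta=1$. Put $H=N_\delta$ and $\omega=1/H$. The system is
$$\dot\xi=\mathrm i\omega\xi\quad(\xi\in\mathbb C),\qquad y_l^{(n_l)}=u^l\quad(l=1,\dots,m),\qquad\sum_ln_l=n-2,$$
where $u^l$ is the $l$th input. In case (i) choose $1\le n_l\le H$. In case (ii) choose $n_l=H$ for $l<m$, so that $n_m=n-2-q+H\ge H$.

Let $z^*$ have $\xi(0)=1$ and all other entries zero. Let $\mathcal K_0$ bound $|\operatorname{Re}\xi|$ and $|\operatorname{Im}\xi|$ by $2$, and each chain state in absolute value by a small $\eta$. Let $\mathcal U=[-\eta,\eta]^m$.

A *contact of chain $l$ at time $s$* is the state constraint
$$\operatorname{Re}(e^{-\mathrm i\omega s}\xi)\pm y_l\le1,$$
with a sign to be chosen. Give every chain contacts at $\frac12,\frac32,\dots,H-\frac12$. In case (ii), give chain $m$ a further $k-q-1$ contacts at distinct times in $(H-\frac12,H)$. Finally add one *closing contact*,
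$$\operatorname{Re}(e^{-\mathrm i\omega(H-1/4)}\xi)+\zeta\sum_ly_l\le1,$$
with small $\zeta>0$. In case (i), the movable contacts are the closing contact and the first $n_l$ contacts of each chain. In case (ii), all contacts are movable.

*Conditions (G1) and (G2).* Along $z^*$, a contact at time $s$ has slack $1-\cos\omega(t-s)$. This gives (G1). On the facet of any contact, $c_i^\top A(Ax+Bu)=-\omega^2+O(\eta)$. This gives (G2).

*Condition (G4).* As the initial state and input of chain $l$ vary, $y_l$ runs through all splines of degree $n_l$ on $[0,H]$ with simple integer knots. A basis consists of the B-splines with supports $[j-n_l-1,j]$, for $1\le j\le n_l+H$. Count the times of the movable contacts of the chain twice and its other contact times once. We verify (F5) for the $i$th contact.

- A movable contact with $i\le H$ has $i\le n_l$ and is paired with $j=2i-1,2i$. Its time $i-\frac12$ lies in $(2i-n_l-1,\,2i-1)$.
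- A movable contact with $i>H$ has $2i\le n_l+H$, because $2k\le n+q$. Its time lies in $(H-1,H)$, which is contained in the same interval.
- Any other contact is paired with $j=i+n_l$. Its time $i-\frac12$ lies in $(i-1,\,i+n_l)$.

The corresponding values and derivatives of the $y_l$ are therefore independent functionals. At $\zeta=0$, the closing contact contributes $\operatorname{Re}\xi(0)$ and $-\omega\operatorname{Im}\xi(0)$. So (G4) holds at $\zeta=0$ for every choice of signs, and hence for small $\zeta>0$.

*Condition (G3).* With zero initial state, $y_l$ runs through the span of the last $H$ B-splines. Their supports are $[j-1,j+n_l]$, for $1\le j\le H$. Delete any one of the times $\frac12,\dots,H-\frac12,H-\frac14$. The $j$th remaining time lies in $[j-\frac12,j+\frac12]$, so (F5) applies.

It follows that the $q$ functionals $y_l(i-\frac12)$ form a basis of the linear functions of the input. It also follows that all coefficients of $\sum_ly_l(H-\frac14)$ in this basis are nonzero. Give each of these $q$ contacts the sign opposite to its coefficient. The vector $b$ of the closing contact is then a strictly negative combination of a basis formed by other $b_i$. This proves (G3). ∎

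These examples are stable. Since the gradients of the $\Phi_i$ are independent, the equations $\Phi_i=0$ keep a nearby solution when $A$ and $B$ are perturbed. The remaining conditions are open. In particular, for $n\ge3$ the pair $(A,B)$ can be taken controllable.

### 5.3 Matching Lower Bounds

**Theorem 3.** *Fix $n\ge2$, $m\ge1$, $N_\delta\ge1$ and $\delta>0$. Each of the following holds for some system of Section 2 with these parameters:*

*(a) $e_{\rm vol}(N)\gtrsim N^{-2/\min\{n-1,\,q+1\}}$, and hence the same bound for $e_{\rm ray}(N)$;*

*(b) $e_{\rm H}(N)\gtrsim N^{-2/\min\{n-1,\,\lfloor(n+q)/2\rfloor\}}$;*

*(c) if $n>q+2$, then $e_{\rm ray}(N)\gtrsim N^{-2p/(3p+q-2)}$ with $p=\lfloor(n-q)/2\rfloor$, for every admissible center and density.*

*Proof.* Suppose there is a grazing point of type $(k,r)$. By Lemma 4, the kernel has nonempty interior, and a grid in $\Theta$ gives $\asymp h^{-r/2}$ disjoint caps. A cap containing no vertex of a polytope $\mathcal V\subseteq\mathcal C$ is disjoint from $\mathcal V$.

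For $h=\gamma N^{-2/r}$ there are at least $2N$ caps, so at least half are missed. If $\mathcal C_\theta(h)$ is missed, then $\pi z_\theta$ has distance $\gtrsim h$ from $\mathcal V$. Thus
$$e_{\rm H}(N)\gtrsim N^{-2/r},\qquad e_{\rm vol}(N)\gtrsim N^{-2(k-q)/r}.$$

If $q\ge n-2$, apply this to Lemma 5(i) with $\min\{m,n-2\}$ inputs. Any further inputs are given zero columns in $B$, which leaves the kernel unchanged. If $q<n-2$, use Lemma 5(ii) with $k=q+1$ for (a), and with $k=q+p$ for (b).

For (c), take $r=k=q+p$. If a ray ends in $\mathcal C_\theta(h)$, then the last fraction $h$ of its segment from $v_0$ lies in $\mathcal C_\theta(O(h))$. By Lemma 4(b) and polar coordinates, one ray does this with probability
$$O(h^{p+r/2-1})=O(h^{(3p+q-2)/2}).$$
Take $h=\gamma N^{-2/(3p+q-2)}$. At most one of the disjoint caps contains $v_0$. By a union bound, each of the others is missed with probability at least $1/2$. Their total volume is $\asymp h^p$, which proves (c). ∎

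Theorems 1–3 and Proposition 1 establish the table in Section 1.2.

The proof of (c) does not use independence. It also covers adaptive directions from a fixed center, provided their conditional densities are uniformly bounded. Von Mises–Fisher biasing with bounded concentration, as considered in [1], therefore cannot improve that exponent.

## 6 Examples

### 6.1 The Chain of Integrators

The scalability experiment of [1] uses an $n$-fold integrator with box constraints, one input and twenty sampling intervals. Here $q=20$, so $e_{\rm ray}(N)\lesssim N^{-2/21}$ for every $n\ge22$. At $n=43$ this exponent is already twice $2/(n-1)$. We do not claim that this particular system attains the bound.

### 6.2 A Five-Dimensional System on Which Random Rays Lose

Take $\dot\xi=\mathrm i\xi$ and $\dddot y=u$, over a single sampling interval of length one. To the box constraints of Lemma 5 add
$$\operatorname{Re}(e^{-\mathrm i/2}\xi)-y\le1,\qquad\operatorname{Re}(e^{-2\mathrm i/3}\xi)+y\le1,\qquad\operatorname{Re}(e^{-3\mathrm i/4}\xi)+\zeta y\le1.$$
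For small $\eta,\zeta>0$ there is a grazing point of type $(3,3)$, with $q=1$ and $p=2$. Random rays have volume error $N^{-4/5+o(1)}$, while the deterministic vertices of Theorem 1 achieve $O(N^{-1})$. Both are faster than $N^{-2/(n-1)}=N^{-1/2}$. The best Hausdorff error has exact order $N^{-2/3}$.

## 7 Conclusions, Extensions, and Future Work

Under polytopic constraints, inter-sample contacts can make an SD kernel as hard to approximate, in order of convergence, as a Euclidean ball. This is possible precisely when the controller chooses at least $n-2$ scalar input values. With fewer, their number alone determines the optimal volume exponent, while the Hausdorff exponent still depends on $n$.

The upper bounds use only that $\mathcal Z\in\mathcal F$ and that the projection removes $q\ge1$ variables. They therefore extend to any finite horizon on which the held inputs are affine functions of $x_0$ and of $q$ parameters restricted to a polytope. This covers move blocking and pre-stabilizing feedback with a few free corrections.

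Two questions remain open. One is the size of the $N^{o(1)}$ factors for random rays when $q\le2$. The other is how the constants grow with $n$ and $1/\delta$, which decides how large $N$ must be before these rates are visible.

## Appendix: Proof of Proposition 1

Put $v_0=0$, and let $g$ and $g_N$ be the gauges of $\mathcal C$ and $\mathcal V_N$. They agree on the sampled rays. With $\Omega=\{1\le\|x\|\le2\}$, polar coordinates and homogeneity give
$$|\mathcal C\setminus\mathcal V_N|=\frac1n\int_{\partial\mathcal B}(g^{-n}-g_N^{-n})\lesssim\int_\Omega\min\{1,g_N-g\}.$$

For $0<s\le1$, call $x\in\Omega$ *$s$-surrounded* if each of the $2^n$ orthants of the ball $x+s\mathcal B$ meets a sampled ray. This fails with probability at most $2^n\exp(-\gamma Ns^{n-1})$. When it holds, $x$ is a convex combination of points of that ball at which $g_N=g$.

Subtract from $g$ a supporting affine function at $x$. The result is nonnegative and convex, so on the ball it is bounded by the sum of its values at the points $x\pm\sqrt n\,s\,e_i$. For an $s$-surrounded point, therefore,
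$$g_N(x)-g(x)\le\Delta_s(x):=\sum_{i=1}^n\bigl[g(x+\sqrt n\,se_i)+g(x-\sqrt n\,se_i)-2g(x)\bigr].$$
For a Lipschitz function of one variable, the second difference of step $s$ has integral $O(s^2)$ over any interval, by cancellation. Since $\Delta_s\ge0$, integration over $[-2,2]^n$ gives $\int_\Omega\Delta_s\lesssim s^2$.

Let $s_j=2^{-j}$, and choose $J$ with $s_J\asymp N^{-1/(n-1)}$. At each $x$, use the smallest $s_j$ with $j\le J$ for which $x$ is $s_j$-surrounded, if there is one. Then
$$e_{\rm ray}(N)\lesssim e^{-\gamma N}+s_J^2+\sum_{j<J}s_j^2\exp(-\gamma Ns_{j+1}^{n-1})\lesssim N^{-2/(n-1)}.\qquad∎$$
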